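# Fundamental Limits of Blind Noise Power Estimation and Detection with Barely Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver that observes a sparse vector in noise can estimate the noise power without pilots. Existing worst-case guarantees require that most entries of the signal be zero. We determine how many zeros are actually needed. Consider an arbitrary complex signal of dimension $D$, with $M$ zeros at unknown positions, in white Gaussian noise. As $M\to\infty$ with $M/D\to0$, the smallest factor within which the noise power can be located in the worst case is $1+(8+o(1))D/(M\log M)$. An estimator of complexity $\mathcal O(D)$ attains this factor without knowing $M$. Consequently, uniformly consistent blind estimation of the noise power or signal-to-noise ratio (SNR) is possible if and only if $M\gg D/\log D$. The same condition decides whether a blind denoiser can match optimally tuned soft-thresholding. We also determine the worst-case sample complexity of blind detection at every fixed activity rate $p\in(0,1)$. At low SNR, it runs through $\mathit{SNR}^{-4},\mathit{SNR}^{-6},\mathit{SNR}^{-8},\ldots$, with transitions at $p=1/2,2/3,3/4,\ldots$. Away from the transitions, we obtain the exact limiting detection probability. We prove corresponding results for real-valued signals and for any fixed number of jointly sparse snapshots.

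## I. Introduction

Equalizers, detectors, and channel denoisers depend on the noise power. When the received data are sparse in a known basis, some entries contain only noise, and one may hope to read the noise power off the data. Gallyas-Sanhueza and Studer [1] developed this idea for wireless systems. They estimate the noise power from the median of the squared magnitudes, and from it they obtain estimates of the SNR and the mean-square error (MSE), as well as a parameter-free denoiser.

Their analysis covers Bernoulli complex Gaussian signals whose activity rate $p$, the fraction of nonzero entries, is at most about $0.421$. It also shows that the median has a bias that persists as the dimension grows. Less sparse signals are left as future work.

Some sparsity is certainly needed, because an i.i.d. Gaussian signal has the same distribution as additional noise. This leaves two basic questions. How little sparsity suffices for blind operation? And how weak can a signal be before it becomes indistinguishable from a rise in the noise floor? We answer both questions with no assumption on the values or positions of the nonzero entries.

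### A. Prior Art in Blind Estimation and Detection

Median-based noise estimation is standard in wavelet denoising [2], and further low-complexity estimators for wireless channels appear in [3]. Cai and Jin [4] obtain consistency at a fixed activity rate, provided that the characteristic function of the nonzero entries decays. For arbitrary real signals with $K$ nonzero entries, the minimax relative error is of order
$$\max\Big\{\frac1{\sqrt D},\ \frac{K}{D\log(e+K^2/D)}\Big\}.$$
Comminges *et al.* [5] proved this for small $K/D$, and Kotekal and Gao [6] extended it to $K<D/2$. These are the closest estimation results. They do not cover a minority of zeros, and they do not give sharp constants. Without sparsity, upper confidence bounds on a Gaussian component remain available [7], following [8].

An unknown noise power causes an *SNR wall* for energy detection: below a certain SNR, no number of samples suffices [9]. Detectors based on higher moments avoid using the noise power [10]. The closest minimax result is due to Carpentier and Verzelen [11]. For real signals and a sufficiently small fixed $p$, their rate corresponds to $\mathit{SNR}^{-4}$ samples. They also show that denser signals are harder to detect. To our knowledge, the rates in that regime were unknown.

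We use several existing ideas. Counting zeros with a deconvolved bandlimited kernel goes back to Jin [12] and is used in [11]. Lower bounds based on matching characteristic functions appear in [4]–[6]. Our sharp constant comes from Turán's extremal problem for the ball [13], [14] and an associated quadrature formula [15]. The detection analysis uses the classical moment problem [16], moment matching by Gaussian quadrature as in [17], and Neyman's smooth tests [18].

### B. Contributions

We propose a linear-complexity estimator that, with high probability, bounds the noise power from above for every signal. Its accuracy adapts to the unknown number $M$ of zeros (Theorem 1). For large $M$, we prove that its error has the optimal constant when $M/D\to0$, and the optimal order whenever $M/D$ stays away from one (Theorem 2). We then find the minimax detection rate at every fixed activity rate, with the exact limiting detection probability outside a discrete set of critical rates (Theorem 3). Finally, we show that one sparsity threshold governs noise power estimation, SNR estimation, the SNR wall, and blind denoising (Corollary 1). All results assume white Gaussian noise.

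### C. Notation

We write $|x|$ for the Euclidean norm on $\mathbb R^b$, and we set $\kappa=b/2$ and $\Gamma_\kappa=\Gamma(1+\kappa)$. The Fourier transform is $\mathcal Ff(\omega)=\int f(x)e^{-i\langle\omega,x\rangle}dx$. A function has *bandwidth* $T$ if its transform vanishes for $|\omega|>T$. The Gaussian density
$$g_t(x)=(\pi t)^{-\kappa}e^{-|x|^2/t}$$
has transform $e^{-t|\omega|^2/4}$. We identify a radial function with its profile on $[0,\infty)$. The rising factorial is $(\kappa)_j$, the standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Logarithms are natural. The positive constants $c$ and $C$ may change from line to line, but never depend on $D$, $M$, the signal, or the noise power.

## II. Practical Guide to the Proposed Blind Methods

This section describes the estimator and the detector. Their guarantees follow in Section III.

### A. System Model

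**System Model 1.** Fix an integer $b\ge1$. We observe
$$y_d=s_d+n_d\in\mathbb R^b,\qquad d=1,\ldots,D,\tag{1}$$
where $\mathbf s=(s_d)$ is deterministic and unknown, and the $n_d$ are i.i.d. with density $g_{N_0}$ for an unknown $N_0>0$. We write $\|\mathbf s\|_0$ for the number of nonzero entries and define $\mathit{SNR}=\|\mathbf s\|_2^2/(\kappa DN_0)$.

The case $b=2$, in which $\kappa=\Gamma_\kappa=1$, is the complex model of [1]. The case $b=1$ is the real model with noise variance $N_0/2$. Larger $b$ describes several snapshots with a common support. Random signals that are independent of the noise are covered by conditioning.

### B. Low-Complexity Blind Noise Power Estimator

Fix $a\in(0,1/32]$ and let
$$\gamma=\frac{(2\pi)^b}{\operatorname{vol}\{|\omega|\le1/2\}}=(16\pi)^\kappa\,\Gamma_\kappa .$$
Choose a radial Schwartz function $\psi$ of bandwidth $1$ with
$$\psi\ge0,\qquad \mathcal F\psi\ge0,\qquad \psi(0)=1,\qquad \int\psi\le(1+a)\gamma.\tag{2}$$
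To obtain one, let $\mathcal F\phi_0$ equal $\gamma$ on the ball $|\omega|\le1/2$ and zero elsewhere. Then $\phi_0(0)=1$ and $\int\phi_0^2=\gamma$. Take $\psi=\phi^2/\phi(0)^2$, where $\mathcal F\phi$ is a smooth, radial, nonnegative approximation of $\mathcal F\phi_0$ supported in the same ball.

For $T\ge1$, let $\psi_T(x)=\psi(Tx)$, and define $f_T$ by $\mathcal Ff_T=e^{|\omega|^2/4}\mathcal F\psi_T$. Thus $f_T*g_1=\psi_T$.

**Estimator 1 (Noise Power).** Fix $T_0\ge1$. Let $r_0=\min_d|y_d|$ and $\zeta=D^{-1/2}$. Round each $|y_d|$ up to the nearest point $\tilde y_d$ of the grid $\{r_0e^{i\zeta}:i=0,1,\ldots\}$. Define
$$A(\sigma)=\#\{d:|y_d|\le\sigma\},\qquad S_T(\sigma)=\sum_{d:\,\tilde y_d\le D\sigma}f_T(\tilde y_d/\sigma),\qquad U_T=e^{(1+8a)T^2/2}.$$
Let $\sigma$ range over the grid points up to $D^4r_0$. Let $T\ge T_0$ range over the square roots of integers with $U_T\le D$. The estimate $\widehat N_0$ is the smallest of the numbers
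$$\sigma^2\Bigg[1+\frac{16}{T^2}\bigg(\frac{(1+a)^2\,\Gamma_\kappa D}{S_T(\sigma)}\bigg)^{1/\kappa}\Bigg]\qquad\text{for which } S_T(\sigma)\ge U_T,\tag{3}$$
$$\sigma^2\bigg(\frac{4D}{A(\sigma)}\bigg)^{1/\kappa}\qquad\text{for which } A(\sigma)\ge U_{T_0}.\tag{4}$$
If there is no such number, we set $\widehat N_0=\infty$.

The idea is that $f_T$ removes an amount $\sigma^2$ of noise. If $\sigma^2=N_0$, then each zero of $\mathbf s$ contributes about one to the mean of $S_T$. If $\sigma^2$ is too small, then the remaining noise spreads out every signal, and $S_T$ cannot be large. A large value of $S_T$ therefore certifies the upper bound (3). The quantile bounds (4) handle signals with many small nonzero entries.

The estimator uses the data only through a histogram with $\mathcal O(\sqrt D\log D)$ bins, which takes one logarithm and one rounding per entry to build. For each of the $\mathcal O(\log D)$ values of $T$, the sequence $S_T$ is a correlation of this histogram with a precomputed table. With fast Fourier transforms, the total cost is $\mathcal O(D+\sqrt D\log^3D)=\mathcal O(D)$.

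### C. Low-Complexity Blind Detector

Define the normalized Laguerre polynomials and two associated sequences by
$$L_j(x)=\sum_{i=0}^j\binom ji\frac{(-x)^i}{(\kappa)_i},\qquad w_j=\frac{(\kappa)_j}{j!},\qquad \frac1{q_m}=\sum_{j=0}^mw_j=\binom{m+\kappa}{m}.\tag{5}$$
For complex signals, $w_j=1$ and $q_m=1/(m+1)$.

**Detector 1 (Signal Presence).** Given $p\in(0,1)$, let $m\ge1$ satisfy $q_m\le1-p<q_{m-1}$, and let $J=4m+4$. Compute
$$\widehat P=\frac{\|\mathbf y\|_2^2}{\kappa D},\qquad Z_j=\sqrt{\frac{w_j}{D}}\sum_{d=1}^DL_j\big(|y_d|^2/\widehat P\big).$$
For fixed thresholds $z$ and $K$, declare a signal if $Z_{2m}>z$ or $\max_{2\le j\le J}|Z_j|>K$.

The detector is scale invariant and costs $\mathcal O(D)$ operations for fixed $p$. It rests on the following fact: if the fraction of zeros exceeds $q_m$, then the values $|s_d|^2$ cannot share their first $2m$ moments with those of a Gaussian signal.

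### D. Summary of Sample Complexities

Table I lists the first cases of Theorem 3. With known noise power, energy detection needs only on the order of $\mathit{SNR}^{-2}$ samples.

**Table I. Worst-case sample complexity of blind detection as $\mathit{SNR}\to0$.**

| Complex signals | Real signals | Order of $D$ |
|---|---|---|
| $0<p<1/2$ | $0<p<1/3$ | $\mathit{SNR}^{-4}$ |
| $p=1/2$ | $p=1/3$ | $\mathit{SNR}^{-6}$ |
| $1/2<p<2/3$ | $1/3<p<7/15$ | $\mathit{SNR}^{-8}$ |
| $p=2/3$ | $p=7/15$ | $\mathit{SNR}^{-10}$ |
| $2/3<p<3/4$ | $7/15<p<19/35$ | $\mathit{SNR}^{-12}$ |

## III. Theory

### A. Analysis of Estimator 1

The accuracy of blind noise power estimation is described by
$$\Delta=\Delta(D,M)=\frac{8}{\log M}\Big(\frac{\Gamma_\kappa D}{M}\Big)^{1/\kappa}.\tag{6}$$
This equals $8D/(M\log M)$ for complex signals and $2\pi D^2/(M^2\log M)$ for real signals. Appendix A proves the following guarantee.

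**Theorem 1.** *For every $\varepsilon\in(0,1)$, there exist $a$, $T_0$, and $M_0$, depending only on $b$ and $\varepsilon$, such that Estimator 1 has the following properties for all $D$, $\mathbf s$, and $N_0$.*

*(i) $\Pr[\widehat N_0\ge N_0]\ge1-\varepsilon$.*

*(ii) Suppose that $M\ge M_0$ and that at least $M$ entries satisfy $|s_d|^2\le aN_0/\log M$. This holds in particular if $\mathbf s$ has $M$ zeros. Then*
$$\Pr\Big[N_0\le\widehat N_0\le\big(1+(1+\varepsilon)\Delta\big)N_0\Big]\ge1-\varepsilon .$$

Like the median in [1], the estimator is pessimistic. Unlike the median, its relative error tends to zero at every fixed activity rate $p<1$, uniformly in the SNR.

### B. Optimality of Estimator 1

The next result, proved in Appendix B, applies to estimators of any complexity, including those that know $M$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there exist $M_0$ and $c_\varepsilon>0$, depending only on $b$ and $\varepsilon$, with the following property. If $M_0\le M\le D/M_0$, then for every estimator $\widehat N$ there are a signal with at least $M$ zeros and a noise power $N_0$ such that*
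$$\Pr\Big[N_0\le\widehat N\le\big(1+(1-\varepsilon)\Delta\big)N_0\Big]\le\tfrac12+\varepsilon .$$
*On the range $M_0\le M\le(1-\varepsilon)D$, the same holds with $(1-\varepsilon)\Delta$ replaced by $c_\varepsilon\Delta$.*

The one-sided form is no restriction. Any guarantee $\widehat N/N_0\in[u,v]$ with $u>0$ takes this form after $\widehat N$ is divided by $u$.

**Remark 1.** As $M\to\infty$ with $M/D\to0$, the smallest factor within which $N_0$ can be located is $1+(1+o(1))\Delta$, at any fixed confidence level in $(1/2,1)$. For example, a complex signal with $M\sim\lambda D/\log D$ zeros determines the noise power, in the worst case, only up to the limiting factor $1+8/\lambda$.

### C. Analysis and Optimality of Detector 1

Fix $\alpha,p\in(0,1)$. Consider all detectors, possibly randomized, whose false-alarm probability at $\mathbf s=\mathbf 0$ is at most $\alpha$ for every $N_0$. For each of them, take the infimum of the detection probability over all $(\mathbf s,N_0)$ with $\|\mathbf s\|_0\le pD$ and $\mathit{SNR}\ge\rho$. Let $P_D^\star(\rho)$ be the supremum of this quantity over detectors.

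Put $q=1-p$, choose $m$ with $q_m\le q<q_{m-1}$, and define
$$\ell^\star=\frac{(\kappa)_m^2}{(\kappa)_{2m}}\bigg(\frac{1}{1/q-1/q_{m-1}}-\frac1{w_m}\bigg).\tag{7}$$
By (5), $\ell^\star$ is positive if $q>q_m$ and zero if $q=q_m$. Appendix C proves the following result.

**Theorem 3.** *Let $\rho_D>0$ and $D\to\infty$.*

*(i) If $q_m<q<q_{m-1}$ and $\sqrt D\,\rho_D^{2m}\to t\in[0,\infty]$, then*
$$P_D^\star(\rho_D)\to\Phi\big(\sqrt{w_{2m}}\,\ell^\star t-z_\alpha\big).$$

*(ii) If $q=q_m$, then $P_D^\star(\rho_D)\to1$ if and only if $\sqrt D\,\rho_D^{2m+1}\to\infty$. If $\sqrt D\,\rho_D^{2m+1}\to0$, then $P_D^\star(\rho_D)\to\alpha$.*

*Detector 1, with suitable thresholds, comes arbitrarily close to each of these limits that exceeds $\alpha$.*

For complex signals, the constant in (i) is
$$\sqrt{w_{2m}}\,\ell^\star=\binom{2m}{m}^{-1}\frac{m-(m+1)p}{mp-(m-1)},\qquad \frac{m-1}{m}<p<\frac m{m+1}.$$

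**Remark 2.** At a fixed activity rate, detecting a signal with SNR $\rho$ takes polynomially many samples in $1/\rho$. By Theorem 2, estimating $N_0$ to relative accuracy $\rho$ takes exponentially many. Weak signals can therefore be detected long before the noise floor can be measured accurately enough to subtract it.

## IV. Applications to SNR Estimation and Nonparametric Denoising

Let $\eta(y;\tau)=(|y|-\tau)_+\,y/|y|$, with $\eta(0;\tau)=0$, be soft-thresholding. The denoiser in [1] chooses $\tau$ by minimizing Stein's unbiased risk estimate (SURE) with an estimated noise power. We compare blind denoisers with a genie that chooses $\tau$ knowing $\mathbf s$. Appendix D proves the following equivalence.

**Corollary 1.** *Let $1\le M_D\le D$. In the statements below, convergence is uniform over all $N_0>0$ and all signals with at least $M_D$ zeros. The following are equivalent.*

*(a) $M_D(\log D)^\kappa/D\to\infty$.*

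*(b) Some estimator satisfies $\widehat N/N_0\to1$ in probability.*

*(c) Some estimator satisfies $(1+\widehat{\mathit{SNR}})/(1+\mathit{SNR})\to1$ in probability.*

*(d) There is no SNR wall: for every fixed $\rho>0$, some detector distinguishes $\mathbf s=\mathbf 0$ from $\mathit{SNR}\ge\rho$ with vanishing error probabilities.*

*(e) Some denoiser $\hat{\mathbf s}(\mathbf y)$ satisfies*
$$\frac1{DN_0}\Big(\|\hat{\mathbf s}-\mathbf s\|_2^2-\inf_{\tau\ge0}\|\eta(\mathbf y;\tau)-\mathbf s\|_2^2\Big)_+\to0\quad\text{in probability.}$$

The threshold is $D/\log D$ zeros for complex signals and $D/\sqrt{\log D}$ zeros for real signals. Above it, the constructions of [1] attain (c) and (e) once the median is replaced by Estimator 1 and SURE is minimized over a suitable grid. At or below it, no blind method attains either.

## V. Conclusions

In white Gaussian noise, blind operation is possible with a vanishing fraction of zeros. We have located the threshold, found the sharp worst-case accuracy when this fraction vanishes, and attained that accuracy at linear complexity. We have also determined the cost of blind detection at every fixed activity rate.

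These results are asymptotic, and convergence in Theorem 1 is logarithmic. We do not claim that Estimator 1 improves on the median at small dimensions. For $p\to0$, the estimators of [5], [6] have faster rates in the real model. We have not determined the sharp estimation constant at fixed $p$, or the exact detection probability at the critical activity rates.

## Appendix A: Proof of Theorem 1

### A. Prerequisites

Estimator 1 is scale equivariant, so we take $N_0=1$. Constants may depend on $a$ and $b$. Put $V_T=e^{(1+a)T^2/4}$.

The transforms of $(1+|x|^2)^{b+1}f_T$ and $(1+|x|^2)^{b+1}\nabla f_T$ are supported in $|\omega|\le T$. They are bounded by a fixed power of $T$ times $Ce^{T^2/4}$. Fourier inversion gives
$$|f_T(r)|+|f_T'(r)|\le CV_T(1+r)^{-2b-2}.\tag{8}$$

Let $\bar A(r)=\mathbb E A(r)$. Since $g_1\le\pi^{-\kappa}$, we have
$$\Theta:=\sup_{r>0}\bar A(r)/r^b\le D/\Gamma_\kappa\le2D.\tag{9}$$
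Integrating $g_1(v+u)+g_1(v-u)\ge2e^{-|u|^2}g_1(v)$ over $|u|\le1$ shows that $g_1(x-s_d)\le C\Pr[|y_d-x|\le1]$. Hence
$$\sum_dg_1(x-s_d)\le C\bar A(|x|+1).\tag{10}$$

**Lemma 1.** *The variable $W=1+\sup_r|A(r)-\bar A(r)|/(1+\bar A(r))^{1/2+a}$ satisfies $\mathbb EW\le C$.*

*Proof.* Let $\epsilon_d$ be independent random signs. Conditionally on $\mathbf y$, the process $r\mapsto\sum_d\epsilon_d\mathbf 1\{|y_d|\le r\}$ is a random walk with $A(r)$ steps. Symmetrization and Doob's inequality give, for $R\le\infty$,
$$\mathbb E\sup_{r\le R}|A(r)-\bar A(r)|\le4\,\mathbb E\sqrt{A(R)}\le4\sqrt{\bar A(R)}.$$
Apply this on the ranges $\bar A(r)\le1$ and $2^{i-1}<\bar A(r)\le2^i$, $i\ge1$. Summing gives $\mathbb EW\le C\sum_{i\ge0}2^{-ia}$. ∎

### B. Mean and Fluctuations of $S_T$

For $0<\sigma\le1$, put $\delta=\sigma^{-2}-1$ and define the deterministic function
$$\bar S_T(\sigma)=\sum_d\mathbb Ef_T(y_d/\sigma)=\sum_d(\psi_T*g_\delta)(s_d/\sigma),$$
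where $g_0$ is the point mass at zero. Every term is nonnegative. For $\delta>0$, (2) and $g_\delta\le(\pi\delta)^{-\kappa}$ yield
$$\bar S_T(\sigma)\le(1+a)\,\Gamma_\kappa D\Big(\frac{16}{\delta T^2}\Big)^{\kappa}.\tag{11}$$
Moreover, $(2\pi)^{-b}\mathcal F\psi_T$ is a probability density on $|\omega|\le T$. Fourier inversion therefore gives
$$(\psi_T*g_\delta)(x)\ge e^{-\delta T^2/4}\big(1-T^2|x|^2/2\big)\qquad\text{if } T|x|\le1.\tag{12}$$

**Lemma 2.** *Simultaneously for all $T\ge1$ and $0<\sigma\le1$,*
$$|S_T(\sigma)-\bar S_T(\sigma)|\le CWV_T(1+\Theta\sigma^b)^{1/2+a}.$$

*Proof.* The count $\tilde A(r)=\#\{d:\tilde y_d\le r\}$ lies between $A(e^{-\zeta}r)$ and $A(r)$. By (10),
$$\bar A(r)-\bar A(e^{-\zeta}r)\le C\zeta\,\Theta\,r^b(1+r)^b.$$
By (9), $\zeta\Theta\sigma^b\le(2\Theta\sigma^b)^{1/2}$. Thus, for all $u>0$,
$$|\tilde A(\sigma u)-\bar A(\sigma u)|\le CW(1+\Theta\sigma^b)^{1/2+a}(1+u)^{2b}.$$
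Insert this bound and (8) into the identity
$$\sum_df_T(\tilde y_d/\sigma)-\bar S_T(\sigma)=-\int_0^\infty f_T'(u)\big(\tilde A(\sigma u)-\bar A(\sigma u)\big)du .$$
Finally, by (8), the terms omitted from $S_T$ contribute at most $CV_T$. ∎

### C. Combining the Results

Choose $a$ so small that
$$(1+8a)\Big(\frac{(1+a)^2}{1-2a}\Big)^{1/\kappa}<1+\varepsilon.\tag{13}$$
By Lemma 1, there is a constant $K_0$ with $\Pr[W>K_0]\le\varepsilon/2$. We work on the event $W\le K_0$.

*Part (i).* Suppose that a number in (3) is less than one, and write $S=S_T(\sigma)$. Then $\sigma<1$, and (11) gives
$$S>(1+a)^2\,\Gamma_\kappa D\Big(\frac{16}{\delta T^2}\Big)^\kappa\ge(1+a)\bar S_T(\sigma).$$
Since $\delta\le\sigma^{-2}$ and $S\ge1$, the first inequality and (9) also give $1+\Theta\sigma^b\le CT^bS$. Lemma 2 now implies
$$U_T^{1/2-a}\le S^{1/2-a}\le CK_0T^bV_T .$$
Because $(1+8a)(1-2a)>1+a$, this is impossible for $T\ge T_0$ once $T_0$ is large.

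Suppose instead that a number in (4) is less than one. Then $A(\sigma)>4D\sigma^b\ge2\bar A(\sigma)$, so $A(\sigma)/2\le K_0(1+A(\sigma))^{1/2+a}$. This contradicts $A(\sigma)\ge U_{T_0}$ for large $T_0$. Hence $\widehat N_0\ge1$.

*Part (ii).* We have $\Pr[r_0<D^{-2}]\le2/D$ by (9). The $M$ small entries give $\Pr[r_0>1]\le(1-c)^M$. For large $M_0$, we may thus also assume $D^{-2}\le r_0\le1$, at a cost of at most $\varepsilon/2$ in probability. Below, $o(1)$ refers to $M\to\infty$, uniformly in $D\ge M$ and $\mathbf s$.

First, suppose that $\Theta\le M^{1+a}$. Take the grid point $\sigma\in(e^{-\zeta},1]$ and the largest integer $T^2$ with $U_T\le M/2$. Then
$$T^2=\frac{2+o(1)}{1+8a}\log M,\qquad \delta T^2=o(1).$$
By (12), $\bar S_T(\sigma)\ge(1-2a-o(1))M$. For $a\le1/32$,
$$\frac{1+a}{2(1+8a)}+(1+a)\Big(\frac12+a\Big)\le1-a,$$
so the error in Lemma 2 is at most $CK_0M^{1-a}$. Therefore $S_T(\sigma)\ge(1-2a-o(1))M\ge U_T$. By (13), the number (3) is at most $1+(1+\varepsilon)\Delta$ for large $M$.

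Second, suppose that $\Theta>M^{1+a}$. For $r\le1$, (10) gives $\bar A(r)\le Cr^b\bar A(2)$. Hence some $r\ge1$ satisfies $\bar A(r)\ge cM^{1+a}r^b$. Since $\bar A\le D$, we have $r\le D$ for large $M$. Take the grid point $\sigma\in[r,e^\zeta r)$. For large $M$, it is admissible and $A(\sigma)\ge\bar A(r)/2\ge U_{T_0}$. The number (4) is then at most $C(D/M^{1+a})^{1/\kappa}\le\Delta$. ∎

## Appendix B: Proof of Theorem 2

### A. Prerequisites

We use the quadrature formula of Ben Ghanem and Frappier in the form of [15, Lem. 2.1], with Bessel index $\kappa-1$ and a simple node at the origin.

**Lemma 3 ([15]).** *For each $T>0$, there is a nonnegative radial measure $\nu_T$ on $\mathbb R^b$ such that $\int u\,d\nu_T=\int u\,dx$ for every continuous, integrable, radial function $u$ of bandwidth $T$. The first integral converges absolutely. The measure is supported on the origin and on the spheres where the Bessel function $J_\kappa(T|x|/2)$ vanishes.*

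The function $\phi_0$ of Section II-B is proportional to $J_\kappa(|x|/2)/|x|^\kappa$. Taking $u(x)=\phi_0(Tx)^2$ gives
$$\nu_T(\{0\})=\gamma T^{-b}.\tag{14}$$

Let $h$ be the convolution of $\psi/\int\psi$ with the probability density proportional to $(t^2+|x|^2)^{-2b}$. By (2), we can fix $t>0$ so small that $\gamma h(0)\ge(1+a)^{-2}$. The density $h$ is radial and has bandwidth $1$. Its second factor is a scale mixture of Gaussians, so $\mathcal Fh\ge0$ and hence $h\le h(0)$. From that factor, $h$ also inherits the bounds
$$c\le(1+|x|^2)^{2b}h(x)\le C,\qquad h(x-u)\ge e^{-C|u|}h(x).\tag{15}$$

**Lemma 4.** *Let $\Lambda(\lambda)=\inf_x(h*g_\lambda)(x)/h(x)$. Then $\Lambda\le1$, and*
$$\lim_{\lambda\to0}\Lambda(\lambda)=1,\qquad\liminf_{\lambda\to\infty}\,(\pi\lambda)^\kappa h(0)\Lambda(\lambda)\ge1 .$$

*Proof.* Both $h$ and $h*g_\lambda$ integrate to one, so $\Lambda\le1$. The first limit follows from the last bound in (15).

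For the second limit, let $H_\lambda=(\pi\lambda)^\kappa\,h*g_\lambda$. If $|x|>R$, restrict the convolution to $|u|\le R$. By (15), $H_\lambda(x)\ge cR^be^{-R^2/\lambda}h(x)$, with $c$ independent of $R$. Fix $R$ with $cR^bh(0)\ge1$. On $|x|\le R$, we have $H_\lambda(x)=\int h(u)e^{-|x-u|^2/\lambda}du\to1$ uniformly, and $h(x)\le h(0)$. ∎

### B. Two Indistinguishable Models

We create zeros by replacing part of a smooth prior with its quadrature measure. This changes only high frequencies, which the noise suppresses.

**Lemma 5.** *Fix $a$ and $\beta\in(0,1)$, and put*
$$T^2=\frac{2(1+a)\log M}{(1-\beta)^2},\qquad\xi=\frac{(1+a)M}{\gamma h(0)\beta^bD}.$$
*Suppose that $\xi\le\Lambda(\lambda)$, and let $\delta=\lambda/(\beta T)^2$. Then there are probability measures $\mu_0$ and $\mu_1$, each with mass $(1+a)M/D$ at the origin, with the following property. Draw the $s_d$ i.i.d. from $\mu_0$ with $N_0=1+\delta$, or i.i.d. from $\mu_1$ with $N_0=1$. The total variation distance between the two laws of $\mathbf y$ tends to zero as $M\to\infty$, uniformly in $D$ and $\lambda$.*

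*Proof.* Let $B=\beta T$, which we may assume is at least one, and let $h_B(x)=B^bh(Bx)$. Define
$$\Xi=h_B\,\nu_T-h_B\,dx,\qquad\mu_0=h_B\,dx+\xi\,\Xi,\qquad\mu_1=(h_B*g_\delta)\,dx+\xi\,\Xi .$$
By Lemma 3, $\Xi$ has total mass zero. Since $\xi\le1$ and $h_B*g_\delta\ge\xi h_B$, both $\mu_0$ and $\mu_1$ are probability measures. Their mass at the origin follows from (14).

Let $|\omega|\le T-B$. Averaging $e^{-i\langle\omega,x\rangle}h_B(x)$ over orthogonal transformations of $x$ gives a radial function of bandwidth $T$. Hence $\mathcal F\Xi(\omega)=0$.

Lemma 3 also applies to $(1+|x|^2)^bh_B$, which is integrable by (15). It gives $\int(1+|x|^2)^b\,d|\Xi|\le C$. The derivatives of $\mathcal F\Xi$ up to order $2b$ are therefore bounded by $C$. For $v=\Xi*g_1$, Plancherel's theorem yields
$$\int(1+|x|^2)^{2b}v^2\,dx\le C\int_{|\omega|\ge T-B}(1+|\omega|)^{4b}e^{-|\omega|^2/2}d\omega\le CT^{5b}M^{-1-a}.$$
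By (15), $h_B*g_1\ge cB^{-3b}(1+|x|^2)^{-2b}$. Consequently,
$$I:=\int\frac{v^2}{h_B*g_1}\,dx\le CT^{8b}M^{-1-a}.$$

Let $Q=h_B*g_{1+\delta}$. The density of one observation is $P_0=Q+\xi\,v*g_\delta$ in the first model and $P_1=Q+\xi v$ in the second. The Cauchy–Schwarz inequality, applied inside the convolution, gives $\chi^2(P_0\|Q)\le\xi^2I$. The bound $Q\ge\xi\,h_B*g_1$ gives $\chi^2(P_1\|Q)\le\xi I$.

Both $D$-fold products thus have $\chi^2$-divergence at most $e^{D\xi I}-1$ from $Q^{\otimes D}$. Finally, $D\xi I\le C(\log M)^{4b}M^{-a}\to0$. ∎

### C. Combining the Results

By Chebyshev's inequality, both priors produce at least $M$ zeros with probability $1-\mathcal O(1/M)$. For $\delta'<\delta$, the intervals $[N_0,(1+\delta')N_0]$ of the two models are disjoint. In one of the models, any estimator therefore lands in the correct interval with probability at most $1/2+o(1)$. The same bound then holds for some deterministic signal with at least $M$ zeros. It remains to choose $\beta$ and $\lambda$.

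For the first claim, take $\beta=a$ and define $\lambda$ by $(\pi\lambda)^\kappa h(0)\xi=1/(1+a)$. If $D/M$ exceeds a large constant $K_1$, then $\lambda$ is large and Lemma 4 gives $\xi\le\Lambda(\lambda)$. Substitution yields
$$\delta=\frac{(1-a)^2}{(1+a)^{1+2/\kappa}}\,\Delta,$$
which exceeds $(1-\varepsilon)\Delta$ for small $a$.

For the second claim, only the range $D/K_1\le M\le(1-\varepsilon)D$ remains. Take $\beta=1-a$. For small $a$,
$$\xi\le(1+a)^3(1-a)^{-b}(1-\varepsilon)\le1-\varepsilon/2.$$
By Lemma 4, a sufficiently small constant $\lambda$ is admissible. Then $\delta=c/\log M$, which exceeds $c_\varepsilon\Delta$ on this range for a suitable $c_\varepsilon$. ∎

## Appendix C: Proof of Theorem 3

### A. Prerequisites

If $u\sim g_1$, then $G=|u|^2$ is gamma distributed with $\mathbb EG^i=(\kappa)_i$. The $L_j$ form a complete orthogonal system for this law, with $\mathbb EL_j(G)^2=1/w_j$ and $L_j(0)=1$. They satisfy
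$$xL_j'=j(L_j-L_{j-1}),\qquad\sum_jw_jL_j(x)t^j=(1-t)^{-\kappa}e^{-xt/(1-t)}.$$
Taking a Gaussian expectation of the generating function and comparing coefficients gives
$$\mathbb EL_j\big(|\sqrt\theta\,x+\sqrt{1-\theta}\,u|^2\big)=\theta^jL_j(|x|^2),\qquad x\in\mathbb R^b,\quad 0\le\theta<1.\tag{16}$$

For a bounded random variable $X\ge0$, write $\ell_j(X)=\mathbb EL_j(X)$. Suppose that $s_d$ has a uniform direction, $|s_d|^2$ is distributed as $\theta X$, and $N_0=1-\theta$. The density of $y_d$ relative to $g_1$ is then radial and bounded. By (16), its $L^2$ expansion is
$$R(y)=1+\sum_{j\ge1}w_j\,\theta^j\,\ell_j(X)\,L_j(|y|^2).\tag{17}$$

### B. Moments of a Distribution with an Atom at Zero

**Lemma 6.** *Let $q_m\le q<q_{m-1}$. There is a random variable $X^\star$, with mass $q$ at zero and its remaining mass on $m$ positive points, such that*
$$\ell_j(X^\star)=0\quad(1\le j<2m),\qquad\ell_{2m}(X^\star)=\ell^\star .$$
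*Every bounded $X\ge0$ with $\Pr[X=0]\ge q$ satisfies*
$$\ell_{2m}(X)\ge\ell^\star-C\sum_{1\le j<2m}|\ell_j(X)|.\tag{18}$$
*If $q=q_m$, then it also satisfies*
$$\max_{1\le j\le2m+2}\theta^j|\ell_j(X)|\ge c\,\theta^{2m+1},\qquad0<\theta\le1.\tag{19}$$
*The constants depend only on $b$ and $q$.*

*Proof.* For polynomials $f$, define $\mathcal L(f)=\mathbb Ef(G)-qf(0)$. If $\deg f<m$, expanding in the $L_j$ and applying Cauchy–Schwarz gives $q_{m-1}f(0)^2\le\mathbb Ef(G)^2$. Thus $\langle f_1,f_2\rangle=\mathcal L(f_1f_2)$ is an inner product on these polynomials.

Define an operator $\mathsf A$ by $\langle\mathsf Af_1,f_2\rangle=\mathcal L(xf_1f_2)=\mathbb E[Gf_1(G)f_2(G)]$. It is self-adjoint and positive definite, and $\mathsf A^i1=x^i$ for $i<m$. The spectral measure of the cyclic vector $1$ therefore has $m$ positive atoms, and its moments agree with $\mathcal L$ through degree $2m-1$. Adding mass $q$ at zero defines the law of $X^\star$.

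Under this law, $L_0,\ldots,L_m$ are an orthogonal basis of the functions on its $m+1$ atoms. The squared norms are $1/w_j$ for $j<m$. Comparing the leading coefficients of $L_m^2$ and $L_{2m}$ gives
$$\mathbb EL_m(X^\star)^2=\frac1{w_m}+\frac{(\kappa)_{2m}}{(\kappa)_m^2}\,\ell_{2m}(X^\star).$$
Parseval's identity for the indicator of zero reads $1/q=1/q_{m-1}+1/\mathbb EL_m(X^\star)^2$. Solving for $\ell_{2m}(X^\star)$ gives (7).

Let $\Pi$ be the polynomial of degree $m$ that vanishes at the positive atoms and has $\Pi(0)=1$. Write $\Pi^2=\sum_{j\le2m}c_jL_j$, where $c_{2m}>0$. Then $\mathbb E\Pi(X)^2\ge q=\mathbb E\Pi(X^\star)^2$, which proves (18).

Finally, let $q=q_m$. Then $\ell^\star=0$, so $\mathbb E\Pi(G)^2=q$. Write the left side of (19) as $t\theta^{2m+1}$. Expanding in the $L_j$ gives
$$\mathbb E[\Pi(X)^2\mathbf 1\{X>0\}]\le Ct\theta,\qquad\mathbb E[X\Pi(X)^2]\ge c-Ct,\qquad\mathbb E[X^2\Pi(X)^2]\le C(1+t/\theta).$$
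By Cauchy–Schwarz, $(c-Ct)_+^2\le C(t+t^2)$. Hence $t$ is bounded away from zero. ∎

### C. Upper Bound on the Detection Probability

Let $k=2m$ in case (i) and $k=2m+1$ in case (ii). Then $\ell_j(X^\star)=0$ for $1\le j<k$. Suppose that $\sqrt D\rho_D^k\to t<\infty$.

Let $X$ equal zero with probability $D^{-1/2}\log D$, and otherwise let it be drawn from the law of $X^\star$. Draw i.i.d. entries as in (17), with $\theta/(1-\theta)=\rho_D(1+D^{-1/4})$. By Chebyshev's inequality, $\|\mathbf s\|_0\le pD$ and $\mathit{SNR}\ge\rho_D$ with probability tending to one.

Consider the expansion of $\sqrt D(R-1)$. The terms with $j<k$ have norm $\mathcal O(\theta\log D)=o(1)$. Since $|L_j(x)|\le(1+x/\kappa)^j$, the terms with $j>k$ have total norm $\mathcal O(\theta)$. Thus
$$\sqrt D\,(R-1)\to t\,w_k\,\ell_k(X^\star)L_k(|\cdot|^2)\quad\text{in }L^2(g_1).$$
The limit has norm $v=t\sqrt{w_k}\,|\ell_k(X^\star)|$. By the usual second-order expansion of the logarithm, $\sum_d\log R(y_d)$ converges in law to $\mathcal N(-v^2/2,v^2)$ under pure noise of power one. The Neyman–Pearson lemma then gives (see [19, Chs. 7 and 15])
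$$\limsup_{D\to\infty}P_D^\star(\rho_D)\le\Phi(v-z_\alpha).$$
Passing to subsequences when necessary, this proves every upper bound in the theorem. Random guessing gives $P_D^\star\ge\alpha$, which settles the cases with limit $\alpha$.

### D. Lower Bound on the Detection Probability

Assume that $t>0$ in case (i), or that $\sqrt D\rho_D^{2m+1}\to\infty$ in case (ii). Take any sequence of admissible signals. It suffices to show that every subsequence has a further subsequence on which Detector 1 attains the claimed bound.

By scale invariance, take $N_0=1-\theta$ and $\|\mathbf s\|_2^2=\kappa D\theta$, where $\theta\ge\rho_D/(1+\rho_D)$. Then $\widehat P=1+\mathcal O_P(D^{-1/2})$. Let $X$ have the empirical law of $|s_d|^2/\theta$, and write $\ell_j=\ell_j(X)$. Note that $\ell_1=0$ and $Z_1=0$. Put $v_j=D^{-1}\sum_d|s_d|^{2j}$.

*Large signal moments.* Suppose that $v_J\to\infty$. By Minkowski's inequality, $D^{-1}\sum_d(|y_d|^2/\widehat P)^J\to\infty$ in probability. This quantity is bounded when $\max_{2\le j\le J}|Z_j|\le K$, because $x^J$ is a combination of $L_0,\ldots,L_J$. Hence the detection probability tends to one.

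*Large means.* We may now assume that $v_J$ is bounded. By (16) and Chebyshev's inequality,
$$Z_j=\sqrt{w_jD}\,\theta^j\ell_j+\mathcal O_P(1),\qquad2\le j\le2m+2.\tag{20}$$
Here, division by $\widehat P$ changes each empirical moment by $\mathcal O_P(D^{-1/2})$. If a deterministic term in (20) diverges, the detection probability again tends to one. By (19), this settles case (ii).

*Bounded means.* It remains to treat case (i) when all these terms are bounded. Since $\theta\ge cD^{-1/(4m)}$, we obtain $\ell_j\to0$ for $1\le j<2m$. By (18), $\liminf\ell_{2m}\ge\ell^\star>0$. This forces $t<\infty$ and $\theta\to0$. Thus $v_1\to0$, and Hölder's inequality gives $v_j\to0$ for $1\le j<J$.

Write $y_d=s_d+\sqrt{1-\theta}\,u_d$. For any polynomial $f$ of degree at most $2m$,
$$\frac1D\sum_d\mathbb E\big(f(|y_d|^2)-f(|u_d|^2)\big)^2\le C(\theta^2+v_1+v_{4m})\to0.\tag{21}$$
Apply (21) first to $xL_{2m}'=2m(L_{2m}-L_{2m-1})$, whose mean under $G$ is zero. A Taylor expansion in $\widehat P$ then shows that the normalization changes $Z_{2m}$ by only $o_P(1)$. Next, apply (21) to $L_{2m}$ and use (16) and independence to get
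$$Z_{2m}=\sqrt{w_{2m}D}\,\theta^{2m}\ell_{2m}+\sqrt{\frac{w_{2m}}D}\sum_dL_{2m}(|u_d|^2)+o_P(1).$$
The second term is asymptotically standard normal. The detection probability is therefore at least $\Phi(\sqrt{w_{2m}}\,\ell^\star t-z)-o(1)$.

For $\mathbf s=\mathbf 0$, the same expansion shows that each $Z_j$ with $j\ge2$ is asymptotically standard normal. For any $z>z_\alpha$, a large $K$ thus makes the false-alarm probability eventually smaller than $\alpha$. Letting $z\downarrow z_\alpha$ completes the proof. ∎

## Appendix D: Proof of Corollary 1

### A. Above the Threshold

*(a) implies (b).* Under (a), $\log M_D\sim\log D$ and $\Delta(D,M_D)\to0$. Apply Theorem 1 with $\varepsilon$ tending to zero sufficiently slowly.

*(b) implies (c), and (c) implies (d).* Uniformly in $\mathbf s$ and $N_0$, we have $\widehat P=N_0(1+\mathit{SNR})(1+\mathcal O_P(D^{-1/2}))$. Hence $\widehat{\mathit{SNR}}=(\widehat P/\widehat N-1)_+$ satisfies (c). Comparing any estimator that satisfies (c) with $\rho/2$ gives (d).

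*(b) implies (e).* Let $\pi_\tau(y)=y-\eta(y;\tau)$ and $\mathcal E(\tau)=\|\eta(\mathbf y;\tau)-\mathbf s\|_2^2/D$. The blind MSE estimate of [1] is
$$\widehat{\mathcal E}(\tau)=\frac1D\sum_d\Big(|\pi_\tau(y_d)|^2+\widehat N\big(\kappa-\operatorname{div}\pi_\tau(y_d)\big)\Big).$$
Minimize it over the points $e^{i/\log^2D}$, $i\in\mathbb Z$, that lie between $\widehat N^{1/2}/\log D$ and $\widehat N^{1/2}\log D$.

Since $0\le\operatorname{div}\pi_\tau\le b$, replacing $\widehat N$ by $N_0$ changes $\widehat{\mathcal E}$ by at most $\kappa|\widehat N-N_0|$. After this replacement, Gaussian integration by parts shows that $\widehat{\mathcal E}(\tau)-\mathcal E(\tau)$ has mean zero. Its variance is at most $CN_0(N_0+\tau^2)/D$. With probability tending to one, the search set lies in a deterministic set of $\mathcal O(\log^3D)$ points below $2\sqrt{N_0}\log D$. Chebyshev's inequality and a union bound give $\widehat{\mathcal E}-\mathcal E=o_P(N_0)$ uniformly on the search set.

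The function $\mathcal E$ is nondecreasing for $\tau\ge\max_d|n_d|$, and this maximum is $\mathcal O_P(\sqrt{N_0\log D})$. Some minimizer of $\mathcal E$ is therefore within $o_P(\sqrt{N_0})$ of the search set. Since $\sqrt{\mathcal E}$ is $1$-Lipschitz and $\inf\mathcal E\le\mathcal E(0)=\mathcal O_P(N_0)$, (e) follows.

### B. At or Below the Threshold

Suppose that (a) fails, so that $M_D\le K_2D/(\log D)^\kappa$ along a subsequence. We show that both (d) and (e) fail.

Since $q_m\sim\Gamma_\kappa m^{-\kappa}$, we can take $m=\lfloor c\log D\rfloor$ with $q_m\ge2K_2/(\log D)^\kappa$. Let $X^\star$ be given by Lemma 6 with $q=q_m$. Its moments agree with those of $G$ through degree $2m$.

For $i>2m$, let $H$ be the polynomial of degree at most $2m$ that interpolates $x^i$ at zero and, together with its derivative, at the $m$ positive atoms. The Hermite remainder formula gives $H(x)\le x^i$ for $x\ge0$. Hence
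$$\mathbb E(X^\star)^i=\mathbb EH(X^\star)=\mathbb EH(G)\le(\kappa)_i .$$
By (5), it follows that $|\ell_j(X^\star)|\le2^j$ for all $j$.

Draw i.i.d. entries as in (17), with $X=X^\star$ and a constant $\theta\le1/4$. The $\chi^2$-divergence of one observation from $g_1$ is at most
$$\sum_{j>2m}w_j(2\theta)^{2j}\le C(3\theta)^{4m}.$$
For a sufficiently small fixed $\theta$, this is $o(1/D)$. The law of $\mathbf y$ is then at vanishing total variation distance from pure noise. Yet the signal has at least $M_D$ zeros with probability tending to one, and its SNR converges in probability to $\theta/(1-\theta)$. Thus (d) fails.

Now suppose that a denoiser satisfies (e). Under pure noise the genie has zero error, so $\|\hat{\mathbf s}\|_2^2/D\to0$ in probability. By indistinguishability, the same holds under our prior. The error of the denoiser per entry therefore converges to $\kappa\theta$.

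As $m\to\infty$, the prior converges to $g_\theta$ with all moments. In that Gaussian model, $y\sim g_1$ and $\mathbb E[s\mid y]=\theta y$. For fixed $\tau$, the error $\mathcal E(\tau)$ thus converges in probability to
$$\kappa\theta+\mathbb E(|y|-\tau)_+^2-2\theta\,\mathbb E\big[|y|(|y|-\tau)_+\big]\ \le\ \kappa\theta+\mathbb E(|y|-\tau)_+^2-2\theta\tau\,\mathbb E(|y|-\tau)_+ .$$
The Gaussian tail keeps the ratio $\mathbb E(|y|-\tau)_+^2/\mathbb E(|y|-\tau)_+$ bounded as $\tau\to\infty$. For large $\tau$, the limit is therefore strictly less than $\kappa\theta$, which contradicts (e). ∎

## References

[1] A. Gallyas-Sanhueza and C. Studer, "Low-complexity blind parameter estimation in wireless systems with noisy sparse signals," arXiv:2302.14089, 2023.

[2] D. L. Donoho and I. M. Johnstone, "Adapting to unknown smoothness via wavelet shrinkage," *J. Amer. Statist. Assoc.*, vol. 90, 1995.

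[3] H. Park and J.-W. Choi, "Low-complexity blind estimator of SNR and MSE for mmWave multi-antenna communications," arXiv:2601.10331, 2026.

[4] T. T. Cai and J. Jin, "Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing," *Ann. Statist.*, vol. 38, 2010.

[5] L. Comminges, O. Collier, M. Ndaoud, and A. B. Tsybakov, "Adaptive robust estimation in sparse vector model," *Ann. Statist.*, vol. 49, 2021.

[6] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350, 2024.

[7] T. Kim and B. Sen, "Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood," arXiv:2603.27843, 2026.

[8] D. L. Donoho, "One-sided inference about functionals of a density," *Ann. Statist.*, vol. 16, 1988.

[9] R. Tandra and A. Sahai, "SNR walls for signal detection," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

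[10] L. Lu, H.-C. Wu, and S. S. Iyengar, "A novel robust detection algorithm for spectrum sensing," *IEEE J. Sel. Areas Commun.*, vol. 29, 2011.

[11] A. Carpentier and N. Verzelen, "Adaptive estimation of the sparsity in the Gaussian vector model," *Ann. Statist.*, vol. 47, 2019.

[12] J. Jin, "Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators," *J. Roy. Statist. Soc. B*, vol. 70, 2008.

[13] C. L. Siegel, "Über Gitterpunkte in convexen Körpern und ein damit zusammenhängendes Extremalproblem," *Acta Math.*, vol. 65, 1935.

[14] D. V. Gorbachev, "Extremum problem for periodic functions supported in a ball," *Math. Notes*, vol. 69, 2001.

[15] D. V. Gorbachev, V. I. Ivanov, and S. Yu. Tikhonov, "Uncertainty principles for eventually constant sign bandlimited functions," arXiv:1904.11328, 2019.

[16] N. I. Akhiezer, *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver & Boyd, 1965.

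[17] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[18] J. Neyman, "'Smooth test' for goodness of fit," *Skand. Aktuarietidskr.*, vol. 20, 1937.

[19] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.
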